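# Minimax Reward-Free Exploration for Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-free reinforcement learning, the learner collects data first and is told the reward afterwards. Under linear function approximation, the optimal dependence of the sample size on the horizon $H$ has been open. We determine it for two-player zero-sum linear Markov games. For small $\epsilon$ and feature dimension $d\gtrsim\log H$, we show that $\widetilde\Theta(d^2H^{7/2}/\epsilon^2)$ episodes are necessary and sufficient. The upper bound also covers linear Markov decision processes (MDPs), where the previous bound was $\widetilde O(d^2H^4/\epsilon^2)$.

As in Zhang, Lee, Chen and Du (2024), many variance-aware regressions share one sample through common weights. We (1) choose the common weights separately for each next state, and (2) control all the resulting regressions by one telescoping potential.

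## 1 Introduction

A learner often has to solve many tasks in one environment. Reward-free exploration (Jin et al., 2020a) asks for a single data set from which a near-optimal policy can be computed for every reward. In tabular MDPs this costs nothing extra in the horizon: the number of episodes scales as $H^3/\epsilon^2$ whether or not the reward is known (Ménard et al., 2021).

With linear features, the picture is incomplete. For a known reward, linear MDPs can be learned with $\widetilde O(d^2H^3/\epsilon^2)$ episodes (He et al., 2023; Agarwal et al., 2023). The best reward-free bounds we know of are $\widetilde O(d^2H^4/\epsilon^2)$ for linear MDPs (Hu et al., 2023) and $\widetilde O(d^3H^6/\epsilon^2)$ for linear Markov games (Qiu et al., 2021). The lower bound in both cases is $\Omega(d^2H^3/\epsilon^2)$. The gap arises because the optimal algorithms weight each sample by the variance of a value function, and a reward-free learner does not know which value function will matter. We ask:

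> ***How does the cost of reward-free exploration with linear features grow with the horizon?***

**Contributions.** We settle this question for Markov games. The exponent is not an integer.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-correct with $\widetilde O\big(d^2H^{7/2}/\epsilon^2+\mathrm{poly}(d,H)\big)$ episodes. Here $\widetilde O$ hides powers of $\log(dH/(\epsilon\delta))$.*

**Theorem 2.** *Let $H\ge4$, $d\ge60\ln H$ and $\epsilon\le2^{-13}H$. Every $(\epsilon,1/8)$-correct algorithm for linear Markov games needs $\Omega(d^2H^{9/2}/\epsilon^2)$ transitions, even with a generative model. In particular, it needs $\Omega(d^2H^{7/2}/\epsilon^2)$ episodes.*

With a generative model, we also show that the extra factor $\sqrt H$ is due to the second player.

**Theorem 3.** *For linear MDPs with a generative model, $\widetilde O\big(d^4H^4/\epsilon^2+\mathrm{poly}(d,H)\big)$ transitions suffice. In the parameter range of Theorem 2, $\Omega(d^2H^4/\epsilon^2)$ are necessary.*

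Our algorithms are not computationally efficient, and we do not optimize the $\mathrm{poly}(d,H)$ terms. For MDPs without a generative model, Theorem 1 narrows the exponent from $[3,4]$ to $[3,7/2]$ but does not determine it. The three theorems are proved in Appendices B, C and D.

### 1.1 Related Works

**Reward-free exploration.** For linear MDPs, Wang et al. (2020) proved a bound of $\widetilde O(d^3H^6/\epsilon^2)$. Wagenmaker et al. (2022) improved it to $\widetilde O(d^2H^5/\epsilon^2)$. Hu et al. (2023) gave the $H^4$ upper bound and the $H^3$ lower bound quoted above. Reward-free games were studied by Liu et al. (2021) in the tabular case and by Qiu et al. (2021) with function approximation. Our first stage follows Wagenmaker et al. in exploring with a learner whose cost scales with the optimal value. We build that learner by the elimination method of Jiang et al. (2017).

**Variance-aware regression.** Zhou et al. (2021) brought variance-weighted least squares to linear function approximation, and our lower bound borrows their hypercube of actions. Kitamura et al. (2023) combined variance weights with optimal design for a single reward.

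**Sharing samples among regressions.** The closest work in technique is Zhang et al. (2024), who proved horizon-free regret for time-homogeneous linear MDPs. They analyze many weighted regressions through common weights, whose cost they bound by exchanging a sum with a maximum (Lemma 1). They do not treat reward-free learning or games. Weights that depend on the observed outcome are classical in multiple importance sampling (Veach and Guibas, 1995), where the sampling densities are known.

## 2 Preliminaries

**Episodic Markov games.** The state space $\mathcal S$ and the joint action space $\mathcal A=\mathcal A^+\times\mathcal A^-$ are finite and arbitrarily large. We write $x=(s,a)$ for a state-action pair. Each episode starts at a fixed state $s_1$. At step $h\in[H]$, the maximizer receives $r_h(x_h)\in[0,1]$ from the minimizer, and $s_{h+1}\sim P_h(\cdot|x_h)$.

Let $V^{\pi^+,\pi^-}$ be the expected total reward. A pair $(\hat\pi^+,\hat\pi^-)$ of randomized Markov policies is an *$\epsilon$-equilibrium* if
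$$\max_{\pi^+}V^{\pi^+,\hat\pi^-}-\min_{\pi^-}V^{\hat\pi^+,\pi^-}\le\epsilon .$$
An MDP is the case $|\mathcal A^-|=1$.

**Key assumption.** We use the standard linear model (Jin et al., 2020b; Xie et al., 2020).

**Assumption 1.** *There are known features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$ such that $P_h(y|x)=\phi(x)^\top\mu_h(y)$ and $r_h(x)=\phi(x)^\top\theta_h$. Moreover, $\|\theta_h\|\le\sqrt d$, and $\|\sum_yv(y)\mu_h(y)\|\le\sqrt d$ whenever $\|v\|_\infty\le1$.*

Taking $v$ to be the sign of each coordinate of $\mu_h$ shows that $\sum_y\|\mu_h(y)\|\le d^{3/2}$.

**The learning process.** The learner controls both players during exploration and sees no rewards. With a *generative model*, it may instead sample $P_h(\cdot|x)$ at any $(h,x)$. An algorithm is *$(\epsilon,\delta)$-correct* if, with probability at least $1-\delta$, it afterwards returns an $\epsilon$-equilibrium for every reward satisfying Assumption 1.

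**Notation.** For $v:\mathcal S\to\mathbb R$, let $P_hv(x)$ and $\sigma_h^2(x,v)$ be the mean and variance of $v$ under $P_h(\cdot|x)$. We drop $h$ when it is fixed, and write $\|u\|_M^2=u^\top Mu$.

Let $K$ be the sample-size parameter and $\iota=\log(2dHK/\delta)$. The letter $C$ denotes an absolute constant, and $G$ denotes a quantity of the form $C(dH\iota)^C$. Both may change between occurrences. We assume throughout that $K\ge G$ for a large enough $G$. "With high probability" (w.h.p.) means with failure probability at most $\delta/K^2$.

For $\|\theta\|\le2\sqrt d$, let $v_\theta(s)$ be the value of the matrix game $\phi(s,\cdot,\cdot)^\top\theta$, clipped to $[0,1]$. Let $\mathcal V$ consist of the $v_\theta$ with $\theta$ in a $1/K$-net of this ball, so that $\log|\mathcal V|\le Cd\iota$. Under Assumption 1, every equilibrium value function, divided by $H$, is within $1/K$ of $\mathcal V$ in sup norm.

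## 3 Technique Overview

### 3.1 Technical Challenge

**Each value function needs its own weights.** To estimate $Pv$ efficiently, one weights the sample at $x$ by $1/\sigma^2(x,v)$ and explores until the weighted Gram matrix is large. Different functions $v$ give different matrices, so no single potential measures progress.

Zhang et al. (2024) meet this conflict among the $H$ value functions of one MDP. They replace the individual variances by a common upper bound and control its total by Lemma 1. The method requires each value function to have small total variance on all the data it shares. Optimal values of an MDP have small total variance along every policy, and Appendix D derives Theorem 3 from this. Equilibrium values of a game need not.

**Example 1.** Let $L\approx\sqrt H$. The minimizer's action $\ell\in[L]$ leads to state $y_m$ with probability of order $1/H$ if $m=\ell$, and of order $1/L$ otherwise. An error-correcting code realizes this with $O(\log L)$ features. Under the $m$-th reward, $y_m$ is the one state that the minimizer must avoid, so she plays $m$. A sample of any other action is about $L$ times less informative for this task.

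### 3.2 Our Methods

**Technique 1: common weights, one next state at a time.** We regard each $\mu(y)$ as a separate regression problem. Its weights may depend on $y$, but they are common to all value functions.

Put $\eta=H^{-1/2}$. Each sample carries a label $g_i$, which is a value function centered and scaled so that $|g_i|\le1$ and $Pg_i^2(x_i)\le\eta^2$. The regression for $y$ uses
$$w_i(y)=g_i(y)^2+\eta,\qquad \Lambda(y)=\frac1K\sum_iw_i(y)\phi_i\phi_i^\top .$$
A large $|g_i(y)|$ indicates that $y$ belongs to a set that is unlikely under $x_i$. Sample $i$ then measures that set with little noise.

If the matrices are invertible, $\frac1K\sum_iv(y_i)w_i(y_i)\Lambda(y_i)^{-1}\phi_i$ is an unbiased estimate of $\sum_yv(y)\mu(y)$ for every $v$. The weights are at least $\eta$ and have second moment $O(\eta^2)$. This gives a variance of order $\eta d/K$ for a normalized function, compared with $\eta^2d/K$ for a dedicated sample. The loss is $1/\eta=\sqrt H$, as in Example 1.

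**Technique 2: one potential for all value functions.** We repeatedly add the policy and labels whose estimation variance is largest. Because the weights are common, the variances of successive rounds telescope for every $y$ (Lemma 10).

**Technique 3: summing over next states.** Regularization leaves a bias in each of arbitrarily many regressions. We estimate the total bias by one unweighted regression. Lemma 1 bounds its variance independently of $|\mathcal S|$ (Lemma 6).

## 4 Algorithm

Let $G_0,G_1\ge1$ be the quantities of the form $G$ given by Lemmas 5 and 6. Set
$$\eta=H^{-1/2},\qquad B=G_0G_1,\qquad \lambda=\eta^2/G_1^2,\qquad T=\lceil2B^2/\lambda\rceil .$$
The objects below are defined for each step $h$.

**Unweighted regression.** Lemma 5 produces matrices $\Sigma\succeq I$ and a list of at most $K$ policies. A *replay* runs each policy on the list once more. Define
$$\psi(x)=\sqrt K\,\Sigma^{-1/2}\phi(x),\qquad \nu(y)=\Sigma^{1/2}\mu(y)/\sqrt K,$$
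so that $P(y|x)=\psi(x)^\top\nu(y)$. Given replay data $(\phi_j,y_j)$, let $\Sigma'=I+\sum_j\phi_j\phi_j^\top$. For $U:\mathcal S\to\mathbb R^{d\times d}$, we estimate $\sum_yU(y)\nu(y)$ by
$$\mathrm{Reg}(U)=K^{-1/2}\sum_jU(y_j)\Sigma^{1/2}\Sigma'^{-1}\phi_j .$$

**Labels.** A first replay gives pilot estimates $P^0f(x)=\psi(x)^\top\mathrm{Reg}(fI)$. Call $x$ *rare* if $\|\psi(x)\|>B$, and *common* otherwise.

A *label* is a pair $z=(x,v)$ with $v\in\mathcal V$. For common $x$, let $c_z$ be $P^0v(x)$ clipped to $[0,1]$, and put
$$\varsigma_z^2=P^0v^2(x)-c_z^2+2\eta^2,\qquad g_z=\frac{\eta(v-c_z)}{\varsigma_z},\qquad \psi_z=\psi(x).$$
For rare $x$, put $g_z=0$ and $\psi_z=0$. In both cases, $w_z=g_z^2+\eta$.

**Designs.** A *labelled policy* chooses an action and a function $v\in\mathcal V$ at each $(h,s)$. Labelled policies $\pi_1,\dots,\pi_t$ define *design $t$* as follows. Draw $j\in[T]$ uniformly. If $j\le t$, run $\pi_j$. Otherwise record a dummy episode with $\psi_z=0$ and $g_z=0$.

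Let $\mathbb E_t$ denote expectation over the label $z'$ and next state $y$ at step $h$ of this design. Define
$$\Lambda_t(\cdot)=\lambda I+\mathbb E_t\big[w_{z'}(\cdot)\psi_{z'}\psi_{z'}^\top\big],\qquad S_t=\lambda I+\eta\,\mathbb E_t\big[\psi_{z'}\psi_{z'}^\top\big],$$
$$F_t(z)=\mathbb E_t\Big[\big(g_z(y)\,w_{z'}(y)\,\psi_z^\top\Lambda_t(y)^{-1}\psi_{z'}\big)^2\Big]+\eta^2\|\psi_z\|_{S_t^{-1}}^2. \tag{1}$$
Given episodes from the design, $\hat\Lambda,\hat S,\hat F$ are defined by replacing every $\mathbb E_t$ with the sample average. Note that $\lambda I\preceq S_t\preceq\Lambda_t(y)$ and $0\le F_t\le F_{\max}:=5B^4/\lambda^2$. The same holds for the empirical versions.

**The estimator.** Given $K$ samples $(z_i,y_i)$ from a design and a second replay, define for $f\in\mathcal V\cup\{1\}$
$$\hat\theta(f)=\frac1K\sum_if(y_i)w_{z_i}(y_i)\hat\Lambda(y_i)^{-1}\psi_{z_i}+\sqrt\lambda\,\hat S^{-1/2}\mathrm{Reg}(U_f), \tag{2}$$
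where $U_f(y)=\sqrt\lambda\, f(y)\hat S^{1/2}\hat\Lambda(y)^{-1}$. For $z=(x,v)$ with $x$ common, let
$$\hat Pv(x)=c_z+\psi_z^\top\big(\hat\theta(v)-c_z\hat\theta(1)\big),\qquad \beta(z)=\frac{C\varsigma_z}{\eta}\sqrt{\frac{d\iota(\hat F(z)+\eta)}{K}} .$$
For rare $x$, let $\hat Pv(x)=P^0v(x)$ and $\beta(z)=G_1\|\psi(x)\|/\sqrt K$.

> **Algorithm 1.**
> 1. Run the procedure of Lemma 5. Replay once and compute the labels.
> 2. For $t=0,\dots,T-1$:
>    - Compute $\hat F_{t,h}$ from $G$ episodes of design $t$.
>    - Apply Lemma 4 with rewards $\max_v\hat F_{t,h}(x,v)/F_{\max}$ and $\gamma=\eta/F_{\max}$. Attach the maximizing $v$ to the returned policy, and call the result $\pi_{t+1}$.
>    - Let $\hat J_t$ be the average of $\sum_h\hat F_{t,h}(z_h)$ over $G$ episodes of $\pi_{t+1}$.
> 3. Choose $\tau$ minimizing $\hat J_t$. Draw $K$ episodes from design $\tau$, replay once more, and compute $\hat P$ and $\beta$.
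> 4. Choose any kernels $\tilde P_h$ that satisfy Assumption 1 and $|\tilde P_hv(x)-\hat P_hv(x)|\le\beta_h(x,v)$ for all $h$, $x$ and $v\in\mathcal V$.
> 5. Given a reward, return the equilibrium of $\tilde P$ found by backward induction.

The algorithm uses $O(K)+G=O(K)$ episodes. Every step is well defined on the successful event of Appendix B.1. Outside that event the output may be arbitrary.

## A Technical Lemmas

**Lemma 1** (Zhang et al., 2024, Lemma 5). *If a matrix $M$ has nonnegative entries and rank at most $D$, then $\sum_i\max_jM_{ij}\le2D\max_j\sum_iM_{ij}$. In particular, $\sum_y\max_xP_h(y|x)\le2d$.*

**Lemma 2** (Bernstein and matrix Chernoff inequalities; see Tropp, 2012). *Let $t\ge1$.*

*(a) Let $Y_i$ be independent with $|Y_i|\le b$. With probability $1-Ce^{-t}$,*
$$\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le C\sqrt{tQ}+Cbt$$
*holds for both $Q=\sum_i\mathbb EY_i^2$ and $Q=\sum_iY_i^2$.*

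*(b) Let $\hat M=\sum_i\phi_i\phi_i^\top$, where the $\phi_i$ are independent with norm at most $1$. With probability $1-2de^{-t}$, we have $\frac12\mathbb E\hat M-CtI\preceq\hat M\preceq2\,\mathbb E\hat M+CtI$.*

The second form of (a) follows by applying the first to $Y_i^2$. If $Y_i\ge0$, then (a) bounds the deviation by $\kappa\sum_i\mathbb EY_i+Cbt/\kappa$ for every $\kappa\in(0,1]$.

**Lemma 3.** *Let $\pi$ be a Markov policy and $v_1,\dots,v_{H+1}:\mathcal S\to[0,1]$. Put $D_h=v_h(s_h)-\mathbb E_\pi[v_{h+1}(s_{h+1})|s_h]$. Then*
$$\sum_h\mathbb E_\pi\sigma_h^2(x_h,v_{h+1})\le3+2\min\Big\{\sum_h\mathbb E_\pi(D_h)_+,\ \sum_h\mathbb E_\pi(D_h)_-\Big\}.$$

*Proof.* Write $Z_h=v_h(s_h)$. The left side is at most
$$\sum_h\mathbb E\big[Z_{h+1}^2-(Z_h-D_h)^2\big]\le1+\sum_h\mathbb E\big[Z_h^2-(Z_h-D_h)^2\big]\le1+2\sum_h\mathbb E(D_h)_+ .$$
Since $\sum_h\mathbb ED_h\le1$, we also have $\sum_h\mathbb E(D_h)_+\le1+\sum_h\mathbb E(D_h)_-$. ∎

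**Lemma 4.** *Let $R_h:\mathcal S\times\mathcal A\to[0,1]$ be known functions, not necessarily linear. Let $J(\pi)=\mathbb E_\pi\sum_hR_h(x_h)$, and let $J^*$ be its maximum over joint policies. For $\gamma\in[1/K,1]$, one can use $G/\gamma$ episodes to find a policy with $J(\pi)\ge J^*/4-\gamma$ w.h.p.*

*Proof.* Let $\Theta=\{\theta:\|\theta\|\le H\sqrt d,\ 0\le\phi(x)^\top\theta\le H\text{ for all }x\}$. For $f=(\theta_1,\dots,\theta_H)\in\Theta^H$, put $V_{H+1}^f=0$ and
$$V_h^f(s)=\max_a\{R_h(s,a)+\phi(s,a)^\top\theta_h\},\qquad e_h^f=\theta_h-\sum_y\mu_h(y)V_{h+1}^f(y).$$
Let $\pi^f$ be the greedy policy and $W^f=V_1^f(s_1)+\gamma$. Then $\|e_h^f\|\le3H\sqrt d$, and telescoping gives
$$V_1^f(s_1)-J(\pi^f)=\sum_h\langle\mathbb E_{\pi^f}\phi(x_h),e_h^f\rangle. \tag{3}$$
The optimal values correspond to some $f^*\in\Theta^H$ with $e^{f^*}=0$.

*The procedure.* Run $N=\lceil CdH\iota\rceil$ rounds, with $\kappa=1/(28H\sqrt N)$. In round $k$, choose a surviving $f_k$ that maximizes $V_1^f(s_1)$, and run $\pi^{f_k}$ for $G/\gamma$ episodes. Under this policy, define
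$$u_{k,h}=\mathbb E\phi(x_h),\qquad a_h^f=u_{k,h}^\top\theta_h,\qquad b_h^f=\mathbb EV_{h+1}^f(s_{h+1}).$$
The last two are means of variables in $[0,H+1]$, each $1$-Lipschitz in one parameter from $\Theta$. By Lemma 2(a) and a net, w.h.p. their empirical versions satisfy $|\hat a-a|\le\kappa(a+\gamma)$ and $|\hat b-b|\le\kappa(b+\gamma)$ for all $f$ and $h$. Retain $f$ if, for all $h$,
$$\max\{\hat a_h^f,\hat b_h^f\}\le2W^f\quad\text{and}\quad|\hat a_h^f-\hat b_h^f|\le2\kappa W^f .$$

*Analysis.* The candidate $f^*$ survives, because $a_h^{f^*}=b_h^{f^*}\le J^*$. Every survivor has $a_h^f+\gamma\le6W^f$ and $b_h^f+\gamma\le6W^f$. Hence it satisfies
$$|\langle u_{k,h},e_h^f\rangle|=|a_h^f-b_h^f|\le14\kappa W^f.$$

Let $\rho=\kappa^2\gamma^2/(9H^2d)$ and $\Gamma_{k,h}=\rho I+\sum_{j<k}u_{j,h}u_{j,h}^\top$. Then $\|e_h^{f_k}\|_{\Gamma_{k,h}}\le14\kappa\sqrt N\,W^{f_k}$. Over all rounds, $\prod_h\det\Gamma_{k,h}$ grows by a factor of at most $(1+N/\rho)^{dH}<2^N$. So in some round, $\|u_{k,h}\|_{\Gamma_{k,h}^{-1}}\le1$ for all $h$. In that round (3) is at most $W^{f_k}/2$, which gives $J(\pi^{f_k})\ge(J^*-\gamma)/2$.

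Finally, use $G/\gamma$ episodes to estimate each $J(\pi^{f_k})$ within $(J(\pi^{f_k})+\gamma)/3$. The policy with the largest estimate has value at least $J^*/4-\gamma$. ∎

## B Sample Complexity Analysis (Proof of Theorem 1)

### B.1 The Successful Event

The next four lemmas are proved in Appendix B.4. Each is conditional on the success of the earlier steps of the algorithm.

**Lemma 5.** *Using at most $2K$ episodes, one can find matrices $\Sigma_h\succeq I$ and a list of at most $K$ policies such that w.h.p.*
$$\max_\pi\sum_h\mathbb E_\pi\min\{K,\|\psi_h(x_h)\|^2\}\le G_0, \tag{4}$$
*and each of the two replays satisfies $\Sigma_h\preceq G\,\Sigma_h'$.*

**Lemma 6.** *Before a replay, fix for each step at most $2|\mathcal V|$ maps $U$ with $\max_y\|U(y)\|_{\rm op}\le1$. W.h.p., all of them satisfy $\|\mathrm{Reg}(U)-\sum_yU(y)\nu(y)\|\le G_1/\sqrt K$.*

Apply this with $U=vI$ and $U=v^2I$. At common pairs, the pilot errors are at most $G_1B/\sqrt K\le\eta^2/3$. Therefore, for $z=(x,v)$ with $x$ common,
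$$\sigma^2(z)+\eta^2\le\varsigma_z^2\le\sigma^2(z)+3\eta^2,\qquad |g_z|\le1,\qquad Pg_z^2(x)\le\eta^2,\qquad Pw_z^2(x)\le4\eta^2. \tag{5}$$

**Lemma 7.** *W.h.p., $\max_\pi\sum_h\mathbb E_\pi\max_{v\in\mathcal V}\hat F_h(x_h,v)\le C\eta dH\iota$, where $\hat F$ is computed in Step 3.*

**Lemma 8.** *W.h.p., $|\hat P_hv(x)-P_hv(x)|\le\beta_h(x,v)$ for all $h$, $x$ and $v\in\mathcal V$.*

The proofs use at most $G\le K$ high-probability events. Their intersection is the *successful event*. It has probability at least $1-\delta$, and we condition on it. By Lemma 8, the true kernels are feasible in Step 4.

### B.2 Error Decomposition

Fix a reward. Let $(\tilde\pi^+,\tilde\pi^-)$ be the output, and let $H\tilde v_h$ be the equilibrium values under $\tilde P$. Define
$$e_h(x)=|(\tilde P_h-P_h)\tilde v_{h+1}(x)|,\qquad \mathcal E(\pi)=\sum_h\mathbb E_\pi e_h(x_h).$$
Best responses to Markov policies may be taken Markov. If $\pi=(\pi^+,\tilde\pi^-)$, then
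$$\tilde v_h(s_h)\ge\mathbb E_\pi\big[r_h(x_h)/H+\tilde P_h\tilde v_{h+1}(x_h)\,\big|\,s_h\big].$$
Summing over $h$ gives $V^\pi\le H\tilde v_1(s_1)+H\mathcal E(\pi)$. If $\pi=(\tilde\pi^+,\pi^-)$, the displayed inequality is reversed, and $V^\pi\ge H\tilde v_1(s_1)-H\mathcal E(\pi)$. The equilibrium gap is thus at most $2H\max\mathcal E(\pi)$, where the maximum is over these two kinds of policies.

Apply Lemma 3 to $\tilde v$. For the first kind, $(D_h)_-\le\mathbb E_\pi[e_h|s_h]$. For the second, $(D_h)_+\le1/H+\mathbb E_\pi[e_h|s_h]$. In both cases,
$$\sum_h\mathbb E_\pi\sigma_h^2(x_h,\tilde v_{h+1})\le5+2\mathcal E(\pi). \tag{6}$$

### B.3 Putting All Pieces Together

Round each $\tilde v_h$ to some $v_h\in\mathcal V$. This changes $\mathcal E(\pi)$ and the left side of (6) by at most $4H/K$. By Lemma 8 and Step 4, $|(\tilde P_h-P_h)v_{h+1}|\le\min\{1,2\beta_h\}$.

At a rare pair, $\min\{\sqrt K,\|\psi\|\}\ge B$, so
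$$\min\{1,2\beta\}\le\frac{2G_1}{\sqrt K}\min\{\sqrt K,\|\psi\|\}\le\frac{2G_1}{B\sqrt K}\min\{K,\|\psi\|^2\}.$$
By (4), rare pairs contribute at most $2/\sqrt K$ to $\mathcal E(\pi)$.

For common pairs, (5) and (6) bound the expected sum of $\varsigma^2$ by $C(1+\mathcal E(\pi))$. By Cauchy–Schwarz and Lemma 7, they contribute at most
$$C\sqrt{1+\mathcal E(\pi)}\ \sqrt{\frac{d\iota}{\eta^2K}\cdot\eta dH\iota}.$$
Altogether,
$$\mathcal E(\pi)\le\alpha\sqrt{1+\mathcal E(\pi)},\qquad\text{where }\alpha=Cd\iota H^{3/4}/\sqrt K\le1.$$
Hence $\mathcal E(\pi)\le2\alpha$. The gap is at most $Cd\iota H^{7/4}/\sqrt K$, simultaneously for all rewards. Taking $K\ge Cd^2\iota^2H^{7/2}/\epsilon^2+G$ proves Theorem 1. ∎

### B.4 Missing Proofs

#### B.4.1 Unweighted exploration (Proof of Lemma 5)

Let $N=\lceil dH\log_2(1+K)\rceil+1$ and $m=\lfloor K/N\rfloor$. Start from $\Sigma_h=I$ and an empty list.

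In each round, apply Lemma 4 to $R_h=\min\{1,\|\phi\|^2_{\Sigma_h^{-1}}\}$ with $\gamma=G/m$, at a cost of at most $m$ episodes. Run the returned policy $\pi$ another $m$ times, observing features $\phi_{i,h}$. If $\sum_i\|\phi_{i,h}\|^2_{\Sigma_h^{-1}}\le1$ for every $h$, stop. Otherwise add $\sum_i\phi_{i,h}\phi_{i,h}^\top$ to each $\Sigma_h$, and add $m$ copies of $\pi$ to the list.

Each update at least doubles $\prod_h\det\Sigma_h$, which never exceeds $(1+K)^{dH}$. So we stop within $N$ rounds. In the last round, the $m$ episodes collect total reward at most $H$. Lemma 2(a) then gives $J(\pi)\le CH\iota/m$. Thus $J^*\le4(J(\pi)+\gamma)\le G/K$, which is (4).

By Lemma 2(b), the Gram matrix of each batch is at most four times that of its replay, plus $C\iota I$. Summing over batches gives $\Sigma_h\preceq4\Sigma_h'+CN\iota I\preceq G\Sigma_h'$. ∎

#### B.4.2 Summing over next states (Proof of Lemma 6)

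Condition on the step-$h$ pairs of the replay. The next states $y_j$ are then independent.

Fix a coordinate vector $e$, and put $u(y)=\Sigma^{1/2}U(y)^\top e/\sqrt K$. By Lemma 5, $\|u(y)\|^2_{\Sigma'^{-1}}\le G/K$. This coordinate of the target is $\sum_yu(y)^\top\mu(y)$. Its estimate is $\sum_jY_j$, where $Y_j=u(y_j)^\top\Sigma'^{-1}\phi_j$.

Since $\sum_j\phi_j\phi_j^\top=\Sigma'-I$, the bias is
$$\Big|\sum_yu(y)^\top\Sigma'^{-1}\mu(y)\Big|\le\sqrt{G/K}\sum_y\|\mu(y)\|\le d^{3/2}\sqrt{G/K}.$$
Moreover, $|Y_j|\le\sqrt{G/K}$, and Lemma 1 gives
$$\sum_j\mathbb EY_j^2\le\sum_y\max_xP(y|x)\sum_j\big(u(y)^\top\Sigma'^{-1}\phi_j\big)^2\le\frac{2dG}{K}.$$
Apply Lemma 2(a) with $t=Cd\iota$ and take a union bound. The resulting $G_1$ does not depend on $B$, $\lambda$ or $T$. ∎

#### B.4.3 Quality of the design (Proof of Lemma 7)

**Lemma 9.** *If $\hat F$ is computed from $n\le K$ fresh episodes of design $t$, then w.h.p. $\max_{h,z}|\hat F_h(z)-F_{t,h}(z)|\le G/\sqrt n$.*

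*Proof.* The state $y_i$ is independent of the other episodes, and episode $i$ contributes at most $2B^2/n$ to $\hat\Lambda(y_i)$ in norm. So Hoeffding's inequality, applied entrywise given $y_i$, shows that $\|\hat\Lambda(y_i)-\Lambda_t(y_i)\|_{\rm op}\le G/\sqrt n$ for all $i$. Likewise, $\|\hat S-S_t\|_{\rm op}\le G/\sqrt n$. All these matrices dominate $\lambda I$. Replacing $\hat\Lambda,\hat S$ by $\Lambda_t,S_t$ therefore changes $\hat F$ by at most $G/\sqrt n$.

It remains to compare the expectation in (1) with its sample average. Its integrand is linear in $g_z(y)^2\psi_z\psi_z^\top$. Each entry of this matrix is a combination of $1$, $v(y)$ and $v(y)^2$, with coefficients at most $2B^2$ in absolute value. Hoeffding's inequality for $3d^2|\mathcal V|$ averages per step, each bounded by $G$, thus covers all $z$. ∎

**Lemma 10.** *For any labelled policies $\pi_1,\dots,\pi_T$ and every $h$,*
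$$\frac1T\sum_{t=0}^{T-1}\mathbb E_{\pi_{t+1}}F_{t,h}(z_h)\le18\,\eta d\log(1+B^2/\lambda).$$

*Proof.* Let $A_t(y)=\Lambda_t(y)^{-1}$ and $\Delta_t(y)=\Lambda_{t+1}(y)-\Lambda_t(y)$. By the choice of $T$, we have $0\preceq\Delta_t\preceq\lambda I\preceq\Lambda_t$. Apply the inequality $u\le2u/(1+u)$, valid on $[0,1]$, to the eigenvalues of $A_t^{1/2}\Delta_tA_t^{1/2}$. This gives
$$A_t\Delta_tA_t\preceq2(A_t-A_{t+1}).$$
Since $g_z^2\le w_z$, we also have $\frac1T\mathbb E_{\pi_{t+1}}[g_z(y)^2\psi_z\psi_z^\top]\preceq\Delta_t(y)$ for every fixed $y$. So the first term of (1) contributes at most
$$\sum_{t=0}^{T-1}\frac2T\sum_{j\le t}\mathbb E_{\pi_j}\Big[w_{z'}(y)^2\,\psi_{z'}^\top\big(A_t(y)-A_{t+1}(y)\big)\psi_{z'}\Big].$$
For fixed $j$, the sum over $t\ge j$ telescopes to at most $A_j(y)\preceq S_{j-1}^{-1}$. This last matrix does not depend on $y$, so (5) bounds the display by
$$\frac{8\eta^2}{T}\sum_{j=1}^T\mathbb E_{\pi_j}\|\psi_{z'}\|^2_{S_{j-1}^{-1}}.$$
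Adding the second term of (1), the total is at most
$$9\eta\sum_{j=1}^T\operatorname{tr}\big(S_{j-1}^{-1}(S_j-S_{j-1})\big)\le18\eta\log\frac{\det S_T}{\det S_0}.$$
Here we used $S_j\preceq2S_{j-1}$ and $u\le2\log(1+u)$ on $[0,1]$. Finally, $S_0=\lambda I$ and $S_T\preceq(\lambda+B^2)I$. ∎

*Proof of Lemma 7.* By Lemma 9, the sample sizes $G$ can be chosen so that every $\hat F$ in Steps 2 and 3 is within $\eta$ of its population version. Let
$$J_t=\sum_h\mathbb E_{\pi_{t+1}}F_{t,h}(z_h),\qquad J_t^*=\max_\pi\sum_h\mathbb E_\pi\max_vF_{t,h}(x_h,v).$$
Lemma 4 gives $J_t^*\le4J_t+9\eta H$. Hoeffding's inequality gives $|\hat J_t-J_t|\le2\eta H$. Lemma 10 gives $\min_tJ_t\le C\eta dH\iota$. Hence $J_\tau^*\le C\eta dH\iota$, and passing to the $\hat F$ of Step 3 adds at most $\eta H$. ∎

#### B.4.4 Confidence intervals (Proof of Lemma 8)

Rare pairs are covered by Lemma 6. For common pairs, condition on the step-$h$ labels $z_1,\dots,z_K$. This fixes $\hat S$ and the function $\hat\Lambda(\cdot)$, and it leaves the $y_i$ independent.

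The first term of (2) has conditional mean
$$\sum_yf(y)\hat\Lambda(y)^{-1}\big(\hat\Lambda(y)-\lambda I\big)\nu(y)=\sum_yf(y)\nu(y)-\sqrt\lambda\,\hat S^{-1/2}\sum_yU_f(y)\nu(y).$$
We have $\|U_f(y)\|_{\rm op}\le1$, because $\hat\Lambda(y)$ dominates both $\hat S$ and $\lambda I$. The maps $U_f$ are fixed before the second replay. By Lemma 6, the second term of (2) cancels this bias up to an error $b(f)$ with
$$\|b(f)\|_{\hat S}\le\sqrt\lambda\,G_1/\sqrt K=\eta/\sqrt K .$$

For $z=(x,v)$, let $Y_i=g_z(y_i)w_{z_i}(y_i)\psi_z^\top\hat\Lambda(y_i)^{-1}\psi_{z_i}$. Then
$$\frac\eta{\varsigma_z}\big(\hat Pv(x)-Pv(x)\big)=\frac1K\sum_i(Y_i-\mathbb EY_i)+\frac\eta{\varsigma_z}\psi_z^\top\big(b(v)-c_zb(1)\big).$$
The last term has absolute value at most $2\eta\|\psi_z\|_{\hat S^{-1}}/\sqrt K\le2\sqrt{\hat F(z)/K}$.

For fixed $v$, each $Y_i$ is linear in the vector $(\eta/\varsigma_z)(\psi_z,c_z\psi_z)\in\mathbb R^{2d}$. This vector has norm at most $2B$, and the coefficients are bounded by $G$. Apply the empirical form of Lemma 2(a) with $t=Cd\iota$, over all $v\in\mathcal V$ and a $1/K$-net of that ball. Since $\frac1K\sum_iY_i^2\le\hat F(z)$, we obtain for all $z$
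$$\Big|\frac1K\sum_i(Y_i-\mathbb EY_i)\Big|\le C\sqrt{\frac{d\iota\hat F(z)}K}+\frac GK .$$
Our assumption on $K$ gives $G/K\le\sqrt{\eta/K}$, and the lemma follows. ∎

## C Lower Bound (Proof of Theorem 2)

An episode can be simulated by $H$ queries, so we work with a generative model and a budget of $N$ queries.

**Parameters.** Set
$$n=\lfloor H/2\rfloor-1,\quad H'=H-n-1,\quad q=\lceil8\ln H\rceil,\quad p=d-1-3q,\quad \Delta=\frac{256\,\epsilon}{H'np}.$$
Then $H'\ge H/2$, $p\ge d/2$ and $p\Delta\le1/(16n)$.

Let $1\le L\le\sqrt n$. Choose $c_1,\dots,c_L\in\{\pm1\}^q$ such that
$$D(\ell,m):=\tfrac12\big(1-\langle c_\ell,c_m\rangle/q\big)\ge\tfrac14\qquad\text{for }\ell\ne m.$$
Such words exist, since random ones fail with probability at most $\binom L2e^{-q/8}<1$.

**The games.** The states are $y_0=s_1$, the states $y_1,\dots,y_L$, and absorbing states $(i,b)\in[q]\times\{\pm1\}$. The minimizer picks $\ell\in[L]$. The maximizer picks $a\in\{\pm1\}^p$ or *stop*. At $y_0$, *stop* is only another name for the all-ones action.

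The unknown parameter $\xi$ consists of vectors $\xi_{h,m}\in\{\pm1\}^p$, for $h\in[n]$ and $m\in[L]$. From any $y_j$, the action $(a,\ell)$ at step $h\le n$ leads to $y_m$, for $m\ge1$, with probability
$$\frac{D(\ell,m)}{2L}+\frac1{8n}+\Delta\langle a,\xi_{h,m}\rangle .$$
The remaining probability is at least $1/4$ and goes to $y_0$. After step $n$, these actions always lead to $y_0$. Stopping at $y_j$, for $j\ge1$, leads to $(i,c_j(i))$ with $i$ uniform.

Reward $m$ is zero before step $n+2$. From then on, it is $\mathbf 1[b=c_m(i)]$ at $(i,b)$ and $7/8$ at $y_0$. No other states are reachable at those steps.

**Linearity.** In the first $1+p+q$ coordinates, give the action $(a,\ell)$ the feature $(1,a/\sqrt p,c_\ell/\sqrt q)/\sqrt3$. In the last $2q$ coordinates, give the state $(i,b)$ a basis vector $e_{i,b}$, and give stopping at $y_j$ the feature $\frac1q\sum_ie_{i,c_j(i)}$. The transitions are linear in these features.

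For $\|v\|_\infty\le1$, the four blocks of $\sum_yv(y)\mu_h(y)$ have squared norms at most $3$, $12(Lp\Delta)^2$, $3/4$ and $2q$. Their sum is at most $2q+4\le d$. The rewards extend linearly to all pairs with values in $[0,1]$, and their parameters have squared norm at most $3+q\le d$. So Assumption 1 holds.

**An equilibrium reveals $\xi$.** Fix reward $m$ and measure values in units of $H'$. Let $u=1/(8n)+p\Delta$, so that $nu\le3/16$. By playing $\xi_{h,m}$ and stopping exactly at $y_m$, the maximizer guarantees $1-\frac18(1-u)^n$.

Now let the minimizer always play $m$. In the resulting MDP, for $h\le n+1$, the optimal value is $1$ at $y_m$ and $1-\frac18(1-u)^{n+1-h}$ at every other $y_j$. At those other states, the suboptimality gaps are as follows.

- Stopping at $y_j$ with $j\notin\{0,m\}$ is worth $1-D(j,m)\le3/4$, so its gap is at least $1/8$.
- At step $h\le n$, an action at Hamming distance $k$ from $\xi_{h,m}$ has gap $\frac14\Delta k(1-u)^{n-h}\ge\Delta k/8$.

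Run the returned policy $\hat\pi^+$ in this MDP. Let $E_h$ be the event that at step $h$ it is at some $y_j\ne y_m$ and does not stop. Draw $\hat a_{h,m}$ from the law of its action given $E_h$, and let $\hat a_{h,m}$ be the all-ones vector if $E_h$ is null. Given $\hat\pi^+$, this law depends on $\xi$ only through the steps before $h$. Put
$$Z_m=\sum_{h\le n}\mathbb E\big[\mathrm{Hamming}(\hat a_{h,m},\xi_{h,m})\,\big|\,\hat\pi^+\big]\in[0,np].$$

If the output is an $\epsilon$-equilibrium, the expected sum of gaps is at most $\epsilon/H'\le1/32$. A wrong stop then has probability at most $1/4$. Hence $\Pr(E_h)\ge1-\frac14-\frac3{16}\ge\frac12$ for all $h\le n$. It follows that $\Delta Z_m/16\le\epsilon/H'$, that is, $Z_m\le np/16$. An $(\epsilon,1/8)$-correct algorithm therefore satisfies
$$\mathbb E_\xi Z_m\le3np/16\qquad\text{for all }\xi\text{ and }m. \tag{7}$$

**The data reveal little.** Flip one coordinate of $\xi_{h,m}$. This affects only queries at step $h$, where it changes the probabilities of $y_m$ and $y_0$ by $2\Delta$. The probability of $y_m$ is at least $1/(16n)$ if $\ell=m$, and at least $1/(8L)$ otherwise. Bounding the Kullback–Leibler divergence by $\chi^2$, one such query contributes at most
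$$4\Delta^2\big(16n\,\mathbf 1[\ell=m]+12L\big).$$
Each query has one value of $h$ and one of $\ell$. By the chain rule, for every $\xi$ the divergence between transcripts, averaged over the flipped coordinate, is at most
$$\overline{\mathrm{KL}}:=\frac{4\Delta^2N}{n}\Big(\frac{16n}{L}+12L\Big).$$

Suppose that $\overline{\mathrm{KL}}\le1/2$. Flipping a coordinate of $\xi_{h,m}$ does not change the rule that produces $\hat a_{h,m}$ from the transcript. By Pinsker's and Jensen's inequalities, the error probability per coordinate, averaged over coordinates and uniform $\xi$, is at least $\frac12\big(1-\sqrt{\overline{\mathrm{KL}}/2}\big)\ge\frac14$. This contradicts (7).

Hence $\overline{\mathrm{KL}}>1/2$. With $L=\lfloor\sqrt n\rfloor$, we have $16n/L+12L\le44\sqrt n$, so
$$N\ge\frac{\sqrt n}{352\,\Delta^2}=\Omega\Big(\frac{d^2H^{9/2}}{\epsilon^2}\Big).\qquad∎$$

## D Discussion about MDPs (Proof of Theorem 3)

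With $L=1$, the game of Appendix C is an MDP, and the same argument gives $N=\Omega(d^2H^4/\epsilon^2)$. For the upper bound, we show that one weight function per step serves all rewards.

**Weighted regression.** We may assume that the features span $\mathbb R^d$. Let $w(x)\ge1/H$. Apply the Kiefer–Wolfowitz theorem to the vectors $\phi(x)/\sqrt{w(x)}$ and round the design. This gives at most $K+d^2$ queries $x_i$ such that $\Lambda=\sum_i\phi_i\phi_i^\top/w(x_i)$ satisfies $\|\phi(x)\|^2_{\Lambda^{-1}}\le dw(x)/K$ for all $x$.

For $f:\mathcal S\to[0,1]$, let $\kappa(f)=\max_x\sigma^2(x,f)/w(x)$. For a unit vector $e$, consider the independent variables
$$e^\top\Lambda^{-1/2}\phi_i\,\big(f(y_i)-Pf(x_i)\big)/w(x_i).$$
They have total variance at most $\kappa(f)$ and size at most $\sqrt{dH/K}$. Apply Lemma 2(a) over a $1/2$-net of the sphere. W.h.p., the weighted least-squares estimate satisfies
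$$|\hat Pf(x)-Pf(x)|\le Cd\sqrt{\iota(1+\kappa(f))\,w(x)/K} \tag{8}$$
for all $x$ and all $f\in\{v,v^2:v\in\mathcal V\}$.

**Pilot estimates.** First use $w\equiv1$ to obtain estimates $P^0$ with error at most $1/H$. Then
$$\varsigma_h^2(x,v):=P_h^0v^2(x)-(P_h^0v(x))^2+5/H\ \in\ \big[\sigma_h^2(x,v)+1/H,\ \sigma_h^2(x,v)+9/H\big].$$
This is a quadratic polynomial in $\phi(x)$. As a matrix indexed by $(x,v)$, it therefore has rank at most $(d+1)^2$. This lifting is taken from Zhang et al. (2024).

Let $\mathcal Q$ be the set of sequences $\mathbf v\in\mathcal V^{H+1}$ with $P_h^0v_{h+1}(s,a)\le v_h(s)+3/H$ for all $h,s,a$. For such a sequence, $(D_h)_-\le4/H$ under every policy. Lemma 3 gives
$$\sum_h\mathbb E_\pi\varsigma_h^2(x_h,v_{h+1})\le20\qquad\text{for all }\pi\text{ and }\mathbf v\in\mathcal Q. \tag{9}$$

**Common weights.** For a distribution $\rho$ on $\mathcal Q$, define
$$w_h^\rho(x)=\mathbb E_{\mathbf v\sim\rho}\,\varsigma_h^2(x,v_{h+1}),\qquad \kappa_h^\rho(v)=\max_x\frac{\varsigma_h^2(x,v)}{w_h^\rho(x)}.$$
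Consider the matrix with rows $\mathbf v$, columns $x$ and entries $\rho(\mathbf v)\varsigma_h^2(x,v_{h+1})/w_h^\rho(x)$. Its columns sum to $1$, so Lemma 1 gives $\mathbb E_\rho\,\kappa_h^\rho(v_{h+1})\le2(d+1)^2$.

The function $\kappa_h^\rho(v)$ is convex and continuous in $\rho$. By the minimax theorem, a single $\rho$ satisfies
$$\sum_h\kappa_h^\rho(v_{h+1})\le2(d+1)^2H\qquad\text{for all }\mathbf v\in\mathcal Q. \tag{10}$$

**Planning.** Sample again with the weights $w_h^\rho$. Choose kernels $\tilde P$ satisfying Assumption 1 that meet two conditions on $\mathcal V$: they are within $1/H$ of $P^0$, and they lie in the intervals (8) with $\kappa_h^\rho$ in place of $\kappa$. The true kernels qualify. Given a reward, return an optimal policy of $\tilde P$.

The normalized optimal values of $\tilde P$ satisfy $\tilde P_h\tilde v_{h+1}(s,a)\le\tilde v_h(s)$ for every action. This is the step that fails for games. It implies that their rounding to $\mathcal V$ belongs to $\mathcal Q$. By (8), (9), (10) and Cauchy–Schwarz,
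$$\mathcal E(\pi)\le Cd^2\sqrt{\iota H/K}\qquad\text{for every }\pi.$$
By Appendix B.2, the suboptimality is at most $2H\max_\pi\mathcal E(\pi)$. So $K=\widetilde O(d^4H^3/\epsilon^2)+G$ suffices, and the total number of queries is $O(HK)$. ∎
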